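# A Dichotomy for Counting Reads-From Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Model checkers based on reads-from (RF) equivalence explore one execution per RF class, so the number of classes measures the size of a verification task. Zhang, Majumdar, Mathur, and Ong recently studied this count for bounded read/write programs under sequential consistency. They placed it in #P for a fixed number of threads. In general, they showed that it is outside #P unless NP ⊆ SPP, and that it has no polynomial-time unbiased estimator unless PP^NP = PP.

We strengthen these barriers to equivalences and locate where they begin, leaving the numbers of write-only threads and of values unbounded. With one reading thread, or with at most two shared locations, RF counting is #P-complete and has a polynomial-time unbiased estimator. With two reading threads and three locations, it is SpanP-complete under reductions that preserve the count up to a known additive term, and it belongs to #P *if and only if* UP = NP. In the latter case, a polynomial-time estimator whose mean is within a polynomial factor of the count exists *if and only if* NP ⊆ AWPP. The same equivalence holds for the ratio of RF to Mazurkiewicz classes, already with two threads and one location.

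## 1 Introduction

A concurrent program can have exponentially many interleavings, most of which differ in ways that no thread observes. Dynamic partial-order reduction (DPOR) exploits this by exploring one interleaving from each class of an equivalence. Mazurkiewicz equivalence records the source of every read and the order of the writes to each location. Reads-from (RF) equivalence forgets the order of writes and can have far fewer classes [1].

To predict what this coarsening gains on a program $P$, Zhang et al. [19] study the class counts $C_{\rm RF}(P)$ and $C_{\rm Maz}(P)$, and the *reduction ratio*
$$\rho(P)=C_{\rm RF}(P)/C_{\rm Maz}(P).$$
The Mazurkiewicz count is #P-complete and has a polynomial-time unbiased estimator [2]. Zhang et al. obtain the same guarantees for the RF count when the number of threads is fixed. For unrestricted programs they prove two barriers: $C_{\rm RF}\notin\#\mathrm P$ unless $\mathrm{NP}\subseteq\mathrm{SPP}$, and neither $C_{\rm RF}$ nor $\rho$ has a polynomial-time unbiased estimator unless $\mathrm{PP}^{\mathrm{NP}}=\mathrm{PP}$.

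These barriers are one-way implications, and their proofs use unboundedly many reading threads and locations. We therefore ask: *which programs make RF counting harder than Mazurkiewicz counting, and exactly which assumption does the separation need?*

**The boundary of #P.** We classify programs by their numbers of reading threads and shared locations (Theorem 1). With one reader or at most two locations, RF counting is in #P, however many threads there are. The estimator CoEst of [19] then runs in polynomial time per trial.

With two readers and three locations, RF counting is already complete for SpanP, and it lies in #P exactly when $\mathrm{UP}=\mathrm{NP}$. The hard programs use unboundedly many write-only threads and values of logarithmic length. The relevant conditions are related by
$$\mathrm{UP}=\mathrm{NP}\ \Longrightarrow\ \mathrm{NP}\subseteq\mathrm{SPP}\ \Longrightarrow\ \mathrm{NP}\subseteq\mathrm{AWPP}\ \Longrightarrow\ \mathrm{PP}^{\mathrm{NP}}=\mathrm{PP},\tag{1}$$
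and no converse is known. Our separation from #P thus follows from a weaker hypothesis than that of [19], and this hypothesis is also necessary.

**Estimation with bias.** One might hope to avoid the estimation barrier by tolerating some bias. We show that, unless $\mathrm{NP}\subseteq\mathrm{AWPP}$, no polynomial-time estimator has a mean within even a polynomial factor of $C_{\rm RF}$ on programs with two readers and three locations (Theorem 5). For $\rho$, this holds with two threads and one location, where both counts have unbiased estimators. Conversely, if $\mathrm{NP}\subseteq\mathrm{AWPP}$, both quantities can be estimated on all programs with exponentially small relative bias.

**Organization.** Section 2 fixes the model. Section 3 presents the dichotomy and its two ingredients, and Section 4 treats estimation. Section 5 discusses earlier work. Complete proofs are in the appendices.

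## 2 Preliminaries

### 2.1 Programs and Execution Graphs

We use the model of [19]. A program consists of deterministic threads that communicate through reads and writes, with no read-modify-write or blocking operations. Each location has an initialization write. Executions are sequentially consistent (SC): threads interleave, and the *source* of a read is the latest earlier write to its location. Execution length, value length, and the cost of simulating a step are bounded by a fixed polynomial in the program size $|P|$. An execution is *maximal* if every thread has terminated.

An event records its thread, its index in that thread, its operation, its location, and its value. Program order $\mathit{po}$ orders the events of each thread and puts the set $I$ of initialization writes first.

The *RF graph* $(E,\mathit{rf})$ of an execution consists of its events and an edge to each read from its source. The *full graph* also records the order of the writes to each location. The counts $C_{\rm RF}(P)$ and $C_{\rm Maz}(P)$ are the numbers of RF graphs and of full graphs of maximal executions. A candidate RF graph is *consistent* if some ordering of its events respects $\mathit{po}$ and gives every read its prescribed source.

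A thread is a *reader* if its code contains a read, and a *writer* otherwise. Readers may also write. For $r,d\in\{1,2,\dots,\infty\}$, let $\mathcal P(r,d)$ be the programs with at most $r$ readers and at most $d$ shared locations. The numbers of writers and values are unrestricted.

### 2.2 Counting Classes and Estimators

GapP consists of the differences of two #P functions. Both classes are closed under sums over all strings of a given polynomial length [9]. Write $\chi_L$ for the characteristic function of a language $L$. Then:

- $L\in\mathrm{UP}$ if $\chi_L\in\#\mathrm P$.
- $L\in\mathrm{SPP}$ if $\chi_L\in\mathrm{GapP}$.
- $L\in\mathrm{AWPP}$ if, for some $g\in\mathrm{GapP}$ and polynomial $p$, the value $g(x)/2^{p(|x|)}$ lies in $[2/3,1]$ for $x\in L$ and in $[0,1/3]$ otherwise.

This form of the definition of AWPP is Fenner's [8]. Every language in AWPP is low for PP [8], which gives the last implication in (1).

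SpanP consists of the functions that count the strings of a given polynomial length satisfying an NP predicate [13]. For a CNF formula $\varphi$ on variables $x_1,\dots,x_n$ and $0\le k\le n$, let $\#_k(\varphi)$ count the assignments to $x_1,\dots,x_k$ that extend to a satisfying assignment. By the Cook–Levin construction, every SpanP function reduces parsimoniously to $(\varphi,k)\mapsto\#_k(\varphi)$. Note that $\#_0=\chi_{\rm SAT}$.

An *offset reduction* from $f$ to $g$ is a pair of polynomial-time functions $R,J$ with $g(R(x))=J(x)+f(x)$. All our completeness statements for counting problems refer to these reductions. Turing reductions would not distinguish #P-completeness from SpanP-completeness [19, Section 7].

An *estimator* is an algorithm that uses fair random bits, always halts in polynomial time, and outputs a rational number in binary. Its output may be negative, and no variance bound is imposed. It is *unbiased* for $f$ if its mean on $x$ is $f(x)$. For positive $f$, it has *polynomial distortion* if, for some polynomial $\gamma$, its mean on every input $x$ lies between $f(x)/\gamma(|x|)$ and $\gamma(|x|)f(x)$.

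## 3 When Is RF Counting in #P?

Our main result covers every choice of the two parameters.

**Theorem 1 (Dichotomy; Appendix C).** *Let $r,d\in\{1,2,\dots,\infty\}$.*

1. *If $r=1$ or $d\le2$, then RF counting on $\mathcal P(r,d)$ is #P-complete.*
2. *If $r\ge2$ and $d\ge3$, then RF counting on $\mathcal P(r,d)$ is SpanP-complete. It belongs to #P if and only if $\mathrm{UP}=\mathrm{NP}$, and to GapP if and only if $\mathrm{NP}\subseteq\mathrm{SPP}$.*

The condition used in [19] is therefore exactly the condition for membership in GapP.

**A small and computable offset.** Zhang et al. express $\chi_{\rm SAT}$ as the difference of two exponentially large RF counts, which cancels the executions that fail to follow the intended encoding. Subtraction leads to GapP, and hence to SPP. To stay inside #P, we make the failing classes few and count them exactly.

**Proposition 2 (Appendix A).** *Given a CNF formula $\varphi$ and $k$, one can compute in polynomial time a loop-free program $P\in\mathcal P(2,3)$ and an integer $J$ such that*
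$$C_{\rm RF}(P)=J+\#_k(\varphi),\qquad 0\le J\le 2^k\,\mathrm{poly}(|\varphi|).$$

For $k=0$, the offset is polynomially bounded and
$$\binom{C_{\rm RF}(P)}{J+1}=\chi_{\rm SAT}(\varphi).$$
Unlike subtraction, taking a binomial coefficient with a polynomially bounded lower index is known to preserve membership in #P.

The construction stores a truth assignment in scheduling choices that no read observes. Two readers open short windows in which other threads can write to a location $a$ or $b$ unnoticed. The third location keeps these windows disjoint, so they spell a word over $\{a,b\}$. Each clause is a writer whose writes fit into the windows only if this word satisfies the clause. A reader stops at its first unexpected value. For $k=0$, a failing class is therefore determined by at most two reads and their sources.

**Canonical completion without a thread bound.** The construction needs two readers to create choices and three locations to constrain them. If either resource is reduced, consistency becomes tractable.

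**Proposition 3 (Appendix B).** *A deterministic polynomial-time algorithm decides consistency of RF graphs that have at most one thread with reads, or at most two locations. On a consistent graph it returns a witnessing order.*

With one reader, we build the execution backwards, removing a write whenever possible. With two locations, we build it forwards. While some executed write still has a pending read, there is always a step that is either harmless or forced. Once no such read remains, all choices made so far can be kept.

## 4 From Counting to Estimation

CoEst [19, Section 5] samples a weighted full graph and retains the weight only if that graph is the canonical completion of its RF graph. Computing this completion is the only step whose polynomial bound needs a fixed number of threads. Proposition 3 supplies a replacement on the tractable side of Theorem 1. On the other side, Proposition 2 identifies the obstacle.

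**Corollary 4 (Appendix C).** *If $r=1$ or $d\le2$, then $C_{\rm RF}$ has a nonnegative unbiased estimator on $\mathcal P(r,d)$. If $r\ge2$ and $d\ge3$, then it has an unbiased estimator on $\mathcal P(r,d)$ if and only if $\chi_{\rm SAT}$ has one, and if and only if every SpanP function has one.*

**Allowing bias.** Once some bias is permitted, a single class inclusion governs both the count and the ratio. Its role is the same for polynomial distortion as for exponentially small bias.

**Theorem 5 (Appendix D).** *The following are equivalent.*

1. *$\mathrm{NP}\subseteq\mathrm{AWPP}$.*
2. *$C_{\rm RF}$ has an estimator with polynomial distortion on the loop-free programs in $\mathcal P(2,3)$.*
3. *$\rho$ has an estimator with polynomial distortion on loop-free programs with two threads and one location.*
4. *For each $f\in\{C_{\rm RF},\rho\}$, there is an estimator whose mean on input $(P,1^\ell)$ is within $2^{-\ell}f(P)$ of $f(P)$, for every program $P$ and every $\ell\ge1$.*

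CoEst estimates $\rho$ by a quotient of two averages, which converges to $\rho$ but is generally biased. By item 3, no polynomial-time correction can remove this bias, even for two threads, unless $\mathrm{NP}\subseteq\mathrm{AWPP}$.

## 5 Related Work

**Counting execution classes.** The closest work is [19], which builds on the results of Balasubramanian et al. [2] for Mazurkiewicz classes. The estimation barrier in [19, Appendix D] combines Fenner's criterion with a rounding argument based on [6]. Its proof thus already derives $\mathrm{NP}\subseteq\mathrm{AWPP}$ from an exactly unbiased estimator on unrestricted programs. We reuse that rounding step. Theorem 5 adds polynomial distortion, the restricted program classes, and the converse. Our program for the ratio is a one-location variant of the one in [19, Appendix I].

**Consistency checking.** Gibbons and Korach [10] proved RF consistency NP-complete. The reduction in [19] combines their serialization gadget with Papadimitriou's polygraphs [16]. We retain the serialization gadget and, from [19], the use of value checks to enforce sources. We replace polygraphs by an encoding of clauses as subsequences, in the tradition of hardness proofs for common supersequences [14, 15, 17].

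Consistency with known sources is polynomial for a fixed number of threads [1] and for a single location (see [5]). We have not found Proposition 3 in the literature. Its two-location algorithm uses limited backtracking in the style of Even, Itai, and Shamir [7]. Govind et al. [11] classify a different problem, in which sources are unspecified and preemptions are bounded.

**Counting classes and estimators.** Köbler, Schöning, and Torán [13] proved that $\#\mathrm P=\mathrm{SpanP}$ exactly when $\mathrm{UP}=\mathrm{NP}$. This does not transfer through an arbitrary offset, which is why we need the bound on $J$. Closure under binomial coefficients is a standard tool [4, 12]. Our oracle elimination adapts the usual lowness argument for AWPP, and estimating a reciprocal by a geometric series is a known Monte Carlo device [3].

## 6 Conclusion

Assuming $\mathrm{UP}\ne\mathrm{NP}$, RF counting on $\mathcal P(r,d)$ leaves #P precisely when two readers and three locations are available. If $\mathrm{UP}=\mathrm{NP}$, it never does. Nearly unbiased estimation of the count and the ratio on general programs is equivalent to $\mathrm{NP}\subseteq\mathrm{AWPP}$. We leave open whether this inclusion yields exactly unbiased estimators, and whether the dichotomy persists over a fixed value domain.

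## A Proof of Proposition 2

We may assume that $\varphi$ has at least one clause, and that every clause is nonempty and mentions each variable at most once. To arrange this, delete tautologies and repeated literals, replace an empty clause by two contradictory unit clauses, and add a unit clause on a fresh variable. None of these steps changes $\#_k(\varphi)$. Let $N=3n$.

### A.1 Clauses as Subsequences

A word is *admissible* if it has the form $V_1\cdots V_n$ with
$$V_i\in\{baaab,\ abaab,\ aabab,\ aaabb\}.$$
These factors are obtained by inserting one $b$ into $aaab$ before its last letter. For an assignment $\alpha$, let $W_\alpha$ have $V_i=abaab$ if $\alpha(x_i)=1$, and $V_i=aabab$ otherwise.

The *level* of an occurrence of $b$ is the number of letters $a$ before it. Give the literal $x_i$ level $3i-2$, and the literal $\neg x_i$ level $3i-1$. Then $W_\alpha$ has a $b$ at every level in $\{1,\dots,N\}$ except the levels of false literals. These missing levels are less than $N$, and no two are adjacent.

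For a clause $C$ whose literals have levels $h_1<\dots<h_s$, put
$$u_C=a^{h_1}\,b\,a^{h_2-h_1-1}\,b\cdots a^{h_s-h_{s-1}-1}\,b\,a^{N-h_s}.$$
Every exponent is positive. In particular, $u_C$ ends in $a$.

**Lemma 6.** *If $\alpha$ satisfies $C$, then $u_C$ is a subsequence of $W_\alpha$. Conversely, for each admissible $W$ there is one assignment that satisfies every clause $C$ for which $u_C$ is a subsequence of $W$.*

*Proof.* An admissible word has $N$ letters $a$. It therefore contains $u_C$ as a subsequence exactly when it has letters $b$ at levels $h_1+\delta_1,\dots,h_s+\delta_s$ for some integers satisfying
$$\delta_1\ge0,\qquad \delta_{t+1}\ge\delta_t-1\quad(1\le t<s),\qquad \delta_s\le0.\tag{2}$$

Suppose $\alpha$ makes the literal with index $t^*$ true. Set $\delta_t=0$ for true literals, $\delta_t=1$ for false literals with $t<t^*$, and $\delta_t=-1$ for false literals with $t>t^*$. All the resulting levels lie in $\{1,\dots,N\}$ and carry a $b$ in $W_\alpha$. The sequence stays in $\{0,1\}$ up to $t^*$ and in $\{-1,0\}$ from $t^*$ on, so (2) holds.

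Conversely, given $W$, set $x_i=1$ exactly when $V_i=abaab$. Any integer sequence satisfying (2) has a zero term. Hence, if $u_C$ is a subsequence of $W$, then $W$ has a $b$ at the level of some literal of $C$. If this literal is $x_i$, then $V_i=abaab$. If it is $\neg x_i$, then $V_i=aabab$. In both cases the literal is true. ∎

### A.2 The Program

The locations are $a$, $b$, and $c$. All writes, including the initialization writes, store distinct constants, so a value identifies its write. The instruction `expect w` reads the location of $w$. If the value is not that of $w$, the read *fails* and its thread terminates.

**Writers.** There are $m$ *stages*. Each stage $j\le k$ has two writers, one for the unit clause $x_j$ and one for $\neg x_j$. Each clause of $\varphi$ then contributes a further stage with a single writer for that clause.

The writer for $C$ processes the letters of $u_C$ in order. For a letter $z\in\{a,b\}$, it writes to $z$ and then to $c$. Its last write to $c$ is its *signature*.

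**Readers.** Let $a_0$ and $b_0$ be the initialization writes of $a$ and $b$. The readers perform writes $a_1,\dots,a_N$ to $a$ and $b_1,\dots,b_{2n+1}$ to $b$. For $z\in\{a,b\}$, the *block* $[z,i]$ has its own *marker* write $\mu_{z,i}$ to $c$ and consists of
$$\mu_{z,i};\quad \texttt{expect }z_{i-1};\quad z_i;\quad \texttt{expect }\mu_{z,i}.$$
The two readers are as follows, with all loops unrolled.

```
Thread A:
  for i = 1..n:  [a,3i-2]; [a,3i-1]; [a,3i]; [b,2i]
  expect b_{2n+1}                                  (the gate)
  for j = 1..m:
    read c; fail and terminate unless the source
    is the signature of a writer of stage j        (check j)
  expect a_N                                       (the final read)

Thread B:
  for i = 1..n:  [b,2i-1]
  expect b_{2n}
  perform the write b_{2n+1}
```

This program has polynomial size and belongs to $\mathcal P(2,3)$. If $A$ passes the gate, then $B$ has passed all its reads. A check that passes *selects* the writer whose signature it reads.

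Call a maximal execution *successful* if $A$ passes its final read. Its selections in the first $k$ stages define an assignment $y$ to $x_1,\dots,x_k$. Every other read has a prescribed source, so two successful executions have the same RF graph exactly when they define the same $y$.

### A.3 Successful Classes

We show that $y$ arises in a successful execution if and only if it extends to a satisfying assignment. There are then exactly $\#_k(\varphi)$ successful classes.

**Soundness.** Fix a successful execution. Each block spans an interval from its marker to the read of that marker, and this interval contains no other write to $c$. The intervals are therefore disjoint.

List the blocks in execution order and replace $[z,i]$ by $z$, obtaining a word $W$. The blocks of $A$ spell $(aaab)^n$. For $i>1$, block $[b,i]$ reads a write of $[b,i-1]$ and so follows it. Thus $[b,2i-1]$ precedes $[b,2i]$ and, if $i>1$, follows $[b,2i-2]$. Hence $W$ is admissible.

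Consider a selected writer, for a clause $C$. All its events precede the final read. The execution contains, in this order,
$$a_0,\ \text{the read of }a_0,\ a_1,\ \text{the read of }a_1,\ \dots,\ a_N,\ \text{the final read}.$$
No write to $a$ lies between $a_i$ and the read of $a_i$. Each write to $a$ by the selected writer therefore lies between the read of $a_{i-1}$ and the write $a_i$ for some $i$, and so inside the interval of $[a,i]$.

Since $u_C$ ends in $a$, all the writer's writes to $b$ precede $a_N$, and hence $b_{2n}$. The same argument applied to $b_0,\dots,b_{2n}$ places each of them inside the interval of some block $[b,i]$.

Between two consecutive letters the writer writes to $c$, which it cannot do inside an interval. Its letters thus occupy distinct blocks, and $u_C$ is a subsequence of $W$. By Lemma 6, one assignment satisfies the clauses of all selected writers. This assignment satisfies $\varphi$ and extends $y$.

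**Completeness.** Let $\alpha$ satisfy $\varphi$ and extend $y$. In each stage choose the writer whose clause $\alpha$ satisfies, and embed its word in $W_\alpha$ by Lemma 6.

Run the blocks one at a time in the order that spells $W_\alpha$, with $B$ supplying the inserted letters. If a writer's letter is matched to $[z,i]$, perform that write just before $z_i$. Perform its following write to $c$ just after the block, unless that write is the signature. Every read in a block passes.

Next finish $B$ and pass the gate. For $j=1,\dots,m$, perform the chosen signature of stage $j$ and then check $j$. No write to $a$ has followed $a_N$, so the final read passes. Finally, run the remaining writers.

### A.4 Failing Classes

Let $L$ be the number of memory instructions, including initializations. We count the failing classes according to where $A$ fails. Each schedule described below is completed by running the unfinished writers at the end.

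**Failure at or before the gate.** Such a class is determined by the failing read of $A$ and its source, together with the same data for $B$ or the fact that $B$ does not fail. This gives at most $L^4$ candidate graphs. Discard those in which a required source is not executed. The rest follow the threads' code, so each is a class exactly when it is consistent.

In a candidate, at most two writers supply a source. Deleting the other writers does not affect consistency: their writes are unread, so they can be removed from a witnessing order or appended to one. At most four threads remain, and consistency for a fixed number of threads is decidable in polynomial time ([1]; see also the start of Appendix B). We can therefore compute the number $J_0\le L^4$ of these classes.

**Failure at check $j$.** Let $\omega_j\in\{1,2\}$ be the number of writers of stage $j$, and let $\lambda_j$ be the length of the word of such a writer. This is well defined, since the word of any unit clause has length $N+1$. Put $\Lambda=\sum_j\omega_j\lambda_j$, the total number of writes to $c$ by writers.

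Fix one of the $2^{\min(j-1,k)}$ selections for the earlier stages. Let $w^*$ be the source of $A$'s previous read of $c$. All markers and all writes of the selected writers precede that read. Among these writes, only $w^*$ can therefore be the source of check $j$. The other possible failing sources are the writes to $c$ of writers not yet selected, except the $\omega_j$ signatures of stage $j$.

Each of these sources occurs. Run the readers through the gate without any writer, and then run each selected writer in full just before its check. If the desired source is not $w^*$, run its writer up to and including that source. Then perform check $j$. The number of classes is thus
$$J_j=2^{\min(j-1,k)}\Bigl(1+\Lambda-\sum_{i<j}\lambda_i-\omega_j\Bigr).$$

**Failure at the final read.** Fix one of the $2^k$ selections. The source must belong to a writer, since $a_N$ overwrites $a_0,\dots,a_{N-1}$. Each selected writer has finished, so it can supply only its last write to $a$. Each of the $k$ unselected writers has $N$ writes to $a$. This leaves $m+kN$ possible sources.

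Again each occurs. Run the readers through the gate without any writer. Run the selected writers one after another, stopping each just before its signature, and putting last the one that contains the desired source, if any. Then alternate signatures and checks. If the source belongs to an unselected writer, run that writer through the source. Perform the final read.

The total number of failing classes is
$$J=J_0+\sum_{j=1}^m J_j+2^k(m+kN).$$
It is computable in polynomial time and is at most $2^k\,\mathrm{poly}(|\varphi|)$. Together with Section A.3, this proves Proposition 2. ∎

## B Proof of Proposition 3

Fix an RF graph $(E,\mathit{rf})$. A *state* is a set $S$ with $I\subseteq S\subseteq E$ that is closed under $(\mathit{po}\cup\mathit{rf})$-predecessors. A location is *busy* at $S$ if some read of it lies outside $S$ and has its source in $S$. An event $e\notin S$ is *enabled* if all its predecessors lie in $S$ and, when $e$ is a write, its location is not busy. A *run* adds enabled events one at a time.

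The condition on writes says precisely that no write separates a read from its source on the same location. The runs from $I$ to $E$ are therefore exactly the witnessing orders. With $t$ threads there are at most $(|E|+1)^t$ states, which gives the known algorithm for fixed $t$.

Below, all ties are broken by a fixed order on events.

### B.1 One Reader

Call a state *reachable* if some run from $I$ ends in it. Call $e\in S\setminus I$ *removable* if $S\setminus\{e\}$ is a state at which $e$ is enabled.

If a write $w$ is removable, then $S$ is reachable exactly when $S\setminus\{w\}$ is. One direction is immediate. For the other, delete $w$ from a run to $S$. No event of $S$ has $w$ as a predecessor, and deleting a write from a state cannot make a location busy. What remains is therefore a run.

If no write is removable and $S\neq I$, every run to $S$ ends in a removable read. There is at most one such read, since it must be the last event in $S$ of the only reader.

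Starting from $E$, we thus remove a removable write if there is one, and otherwise the removable read. Each step preserves reachability in both directions. We accept on reaching $I$ and reject if we get stuck earlier. On acceptance, the reversed sequence of removals is a witnessing order.

### B.2 Two Locations

Call a state *live* if some run leads from it to $E$.

**Lemma 7.** *Suppose a run leads from a live state $S$ to $T$, and every write in $T\setminus S$ has all its reads in $T$. Then $T$ is live.*

*Proof.* Take a run from $S$ to $E$ and delete the events of $T$. We claim that the result is a run from $T$. A remaining event $e$, originally added at a state $S'\supseteq S$, is now added at $S'\cup T$, which contains its predecessors.

Suppose $e$ is a write whose location is busy at $S'\cup T$. Then some read of that location outside $S'\cup T$ has its source $w$ in $S'\cup T$. By hypothesis $w\notin T\setminus S$, so $w\in S'$. The location was then already busy at $S'$, a contradiction. ∎

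A state is *saturated* if no read is enabled. To saturate a state, add enabled reads until none remains. By Lemma 7, this preserves liveness. For a write $w$ enabled at a saturated state $S$, let $S\oplus w$ be the saturation of $S\cup\{w\}$. Call $w$ *harmless* if $S\oplus w$ contains all reads from $w$.

Two facts follow for a saturated live state $S\ne E$. First, $S\oplus w$ is live for some $w$, namely the first event of a run to $E$. Second, $S\oplus w$ is live for every harmless $w$, by Lemma 7.

**Lemma 8.** *Assume there are at most two locations. Let $S$ be saturated and live, let $x$ be busy at $S$, and suppose no enabled write is harmless. Then there is exactly one enabled write $w$ for which $x$ is not busy at $S\oplus w$. For this write, $S\oplus w$ is live.*

*Proof.* Choose $w$ with $S\oplus w$ live. Since $x$ is busy, $w$ writes to the other location. That location is busy at $S\oplus w$, because $w$ is not harmless. If $x$ were also busy there, no write would be enabled, and by saturation no read would be enabled either. As $S\oplus w\ne E$, this contradicts liveness.

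Suppose a second enabled write $w'$ also leaves $x$ not busy. The state $U=(S\oplus w)\cap(S\oplus w')$ then contains the reads that made $x$ busy at $S$, so $U\setminus S$ is nonempty. It consists only of reads, since $w\ne w'$. The first event of $U\setminus S$ in the run from $S$ to $S\oplus w$ has all its predecessors in $S$. It is thus a read enabled at $S$, contradicting saturation. ∎

For a saturated state $S$, the procedure $\mathrm{Drain}(S)$ repeats the following while some location $x$ is busy.

1. If some enabled write $w$ is harmless, replace $S$ by $S\oplus w$.
2. Otherwise, find an enabled write $w$ for which $x$ is not busy at $S\oplus w$, and replace $S$ by $S\oplus w$. Fail if there is none.

Drain makes at most $|E|$ iterations. If it does not fail, it returns a run to a state with no busy location, and such a state is saturated. By Lemmas 7 and 8, on a live input it does not fail and its result is live.

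The main algorithm saturates $I$ and applies Drain, rejecting on failure. While the current state $S$ differs from $E$, it tries each enabled write $w$ and moves to the first result $T$ of $\mathrm{Drain}(S\oplus w)$ that is not a failure. It rejects if there is none.

If the algorithm reaches $E$, it has built a witnessing order. Conversely, suppose $I$ is live. Then the state returned by the first call is live. At a live state $S\ne E$, some $S\oplus w$ is live, so some trial succeeds. Whichever trial is kept, no location is busy at its result $T$. Every write in $T$ thus has all its reads in $T$, and Lemma 7 shows that $T$ is live.

The algorithm therefore reaches $E$ on every consistent graph. It makes $O(|E|^2)$ calls to Drain, each taking polynomial time. ∎

## C Proofs of Theorem 1 and Corollary 4

Encode the graphs of $P$ uniquely by strings of a common polynomial length $p$. Let $\mathcal R$ be the set of pairs $(P,H)$ such that $H$ encodes the RF graph of a maximal execution of $P$. Then $\mathcal R\in\mathrm{NP}$ and
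$$C_{\rm RF}(P)=\sum_{H\in\{0,1\}^p}\chi_{\mathcal R}(P,H).\tag{3}$$
In particular, $C_{\rm RF}\in\mathrm{SpanP}$.

**One reader or two locations.** Here membership in $\mathcal R$ is decidable in polynomial time. Check that each thread's events in $H$ form a terminated run of its code, and apply Proposition 3. By (3), the count is in #P.

For hardness, let $\varphi$ have $n$ variables. Use one location, initially $0$, and a writer that stores $1,2,\dots,2n+2$ in order. A reader performs $n+1$ reads and obtains $v_1,\dots,v_{n+1}$. It *accepts* if all of the following hold:

- $v_i\in\{2i-1,2i\}$ for every $i\le n$;
- $v_{n+1}=2n+1$;
- the parities of $v_1,\dots,v_n$ satisfy $\varphi$.

If it accepts, it reads once more.

The possible sequences $(v_i)$ are exactly the nondecreasing sequences over $\{0,\dots,2n+2\}$. Each nonaccepting sequence gives one class. Each accepting sequence gives two, since the extra read returns $2n+1$ or $2n+2$. The RF count is thus $\binom{3n+3}{n+1}+\#\mathrm{SAT}(\varphi)$. This proves item 1.

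**At least two readers and three locations.** SpanP-hardness follows from Proposition 2. If $\mathrm{UP}=\mathrm{NP}$, then (3) puts $C_{\rm RF}$ in #P. If $\mathrm{NP}\subseteq\mathrm{SPP}$, then (3) puts it in GapP.

For the converses, apply Proposition 2 with $k=0$, so that
$$C_{\rm RF}(P)=J+\chi_{\rm SAT}(\varphi),\qquad J\le\mathrm{poly}(|\varphi|).\tag{4}$$
If the count is in GapP, subtracting $J$ gives $\mathrm{SAT}\in\mathrm{SPP}$.

Suppose instead that the count is the number of accepting paths of a nondeterministic polynomial-time machine. On input $\varphi$, compute $P$ and $J$, and guess $J+1$ paths of that machine on $P$. Accept if they are all accepting and appear in strictly increasing lexicographic order. This takes polynomial time, by the bound on $J$. There is one accepting guess if $\varphi$ is satisfiable and none otherwise, so $\mathrm{SAT}\in\mathrm{UP}$.

Both UP and SPP are closed under polynomial-time many-one reductions, which proves item 2. ∎

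**Proof of Corollary 4.** If $r=1$ or $d\le2$, choose $H$ uniformly and output $2^p\chi_{\mathcal R}(P,H)$.

Otherwise, subtracting $J$ in (4) turns an unbiased estimator for $C_{\rm RF}$ into one for $\chi_{\rm SAT}$. An unbiased estimator for $\chi_{\rm SAT}$ gives one for every NP predicate, by reduction. Applying it to a uniformly chosen string and multiplying by the number of strings gives one for every SpanP function. These functions include $C_{\rm RF}$. ∎

## D Proof of Theorem 5

### D.1 Estimators and AWPP

**Lemma 9.** *The following are equivalent for a language $Q$.*

- *(a) $Q\in\mathrm{AWPP}$.*
- *(b) Some estimator has mean within $1/4$ of $\chi_Q(x)$ on every input $x$.*
- *(c) Some estimator has, on every input $(x,1^\ell)$, a mean that lies in $[0,1]$ and is within $2^{-\ell}$ of $\chi_Q(x)$.*

*Proof.* Each of (a) and (b) yields an estimator whose mean $\nu$ lies in $[2/3,1]$ on $Q$ and in $[0,1/3]$ elsewhere. For (a), estimate the GapP function without bias by sampling computation paths, and rescale. For (b), replace the output $Z$ by $(4Z+1)/6$.

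Take independent copies $Z_1,\dots,Z_s$ of this estimator. Expand $\prod_i(1-Z_i+Z_i\xi)$ as a polynomial in $\xi$, and output the sum of its coefficients in degrees above $s/2$. By independence, the mean is $\Pr[\mathrm{Bin}(s,\nu)>s/2]$. Hoeffding's inequality puts this within $e^{-s/18}$ of $\chi_Q(x)$. Taking $s=18\ell$ gives (c).

Clearly (c) implies (b). To derive (a), take $Z$ from (c) with $\ell=4$, using exactly $q(|x|)$ random bits, and round as in [19]. The integer $\lfloor 8Z+1/2\rfloor+4$ has mean in $[11,13]$ on $Q$ and in $[3,5]$ elsewhere. It is computable in polynomial time from the random bits, so its sum $g(x)$ over all their values is in GapP. The quotient $g(x)/2^{q(|x|)+4}$ lies in $[11/16,13/16]$ or $[3/16,5/16]$, respectively, as required. ∎

**Lemma 10.** *Assume $\mathrm{NP}\subseteq\mathrm{AWPP}$, and let $\mathcal A$ be an estimator with a SAT oracle. Some oracle-free estimator has, on input $(x,1^\ell)$, a mean within $2^{-\ell}$ of the mean of $\mathcal A(x)$.*

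*Proof.* Clock and pad $\mathcal A$ so that, whatever answers it receives, it makes exactly $q$ queries and outputs a value of magnitude at most $2^q$, with $q$ polynomial in $|x|$.

Simulate $\mathcal A$ with uniformly random answers $\beta\in\{0,1\}^q$, obtaining queries $\psi_1,\dots,\psi_q$ and an output $v$. By Lemma 9, draw independent estimates $Z_i$ whose means lie in $[0,1]$ and are within $\delta$ of $\chi_{\rm SAT}(\psi_i)$. Output
$$2^q\,v\prod_{\beta_i=1}Z_i\prod_{\beta_i=0}(1-Z_i).$$

Summing over $\beta$ shows that the mean equals that of $\mathcal A$ run with a noisy oracle, which answers each query "yes" with probability equal to the mean of its estimate. This oracle makes an error during the run with probability at most $q\delta$. The mean therefore changes by at most $2^{q+1}q\delta$. Taking $\delta=2^{-\ell-2q-1}$ suffices. ∎

### D.2 Items 2 and 3 Each Imply Item 1

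In each case we build a program $P_M$ of size polynomial in $|\varphi|+M$. Let $\gamma\ge1$ be the value at $|P_M|$ of an integer polynomial bounding the distortion. Let $Z$ be the estimate on $P_M$, and put $K=\binom{2M}{M}\ge2^M$.

We rescale $Z$ so that satisfiability determines which of the following two intervals contains its mean:
$$\text{low: }\Bigl[0,\frac1{32\gamma^4}\Bigr],\qquad\text{high: }\Bigl[\frac1{2\gamma^2},1\Bigr].\tag{5}$$

**The count.** Take the program of Appendix A with $k=0$. Add a writer that performs writes $d_1,\dots,d_M$ of fresh values to $c$. After passing `expect` $a_N$, thread $A$ now reads $c$ another $M$ times and ignores the results. Success still means passing `expect` $a_N$.

A failing class is determined by the failing reads of the two readers and their sources, so there are at most $(L+2M)^4$ such classes. The soundness proof is unaffected by the additional writer. An unsatisfiable formula therefore gives no successful class.

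In a successful execution, all markers and all writes of clause writers precede check $m$. The sources of the extra reads thus form a nondecreasing sequence in the list consisting of the last stage's signature followed by $d_1,\dots,d_M$. There are $K$ such sequences. If $\varphi$ is satisfiable, all of them occur, since the new writer can start after `expect` $a_N$.

Choose $M$ with
$$(L+2M)^4\,2^{-M}\le 1/(32\gamma^4).\tag{6}$$
Then $C_{\rm RF}(P_M)$ lies in $[K,2K]$ if $\varphi$ is satisfiable, and is at most $K/(32\gamma^4)$ otherwise. The mean of $Z/(2\gamma K)$ is high in the first case and low in the second.

**The ratio.** Take the two-thread, one-location program of Appendix C. Append $M$ writes of $0$ to the writer. Let the reader, when it accepts, perform $M$ writes of $0$ in place of its extra read.

If $\varphi$ is unsatisfiable, only one thread ever writes. The order of writes is then fixed, and $\rho(P_M)=1$.

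If $\varphi$ is satisfiable, the reader can accept before the writer starts its appended writes. All $K$ merges of the two sequences of $M$ writes then occur, so $C_{\rm Maz}(P_M)\ge K$. An RF graph is determined by the sources of the $n+1$ reads, so $C_{\rm RF}(P_M)\le(2n+3+M)^{n+1}$. Choose $M$ with
$$(2n+3+M)^{n+1}\,2^{-M}\le 1/(32\gamma^4).\tag{7}$$
The mean of $Z/\gamma$ is then high if $\varphi$ is unsatisfiable and low otherwise.

**Amplification.** Since $\gamma$ is polynomially bounded in $|\varphi|+M$, each of (6) and (7) holds for some $M=O(|\varphi|^2)$. Trying $M=1,2,\dots$ finds a suitable value in polynomial time.

Take $s=4\gamma^2$ independent copies $Z_i$ of the rescaled estimate, with mean $\nu$. The quantity $1-\prod_i(1-Z_i)$ has mean $1-(1-\nu)^s$. By (5), this lies in $[1-e^{-2},1]$ in the high case and in $[0,1/8]$ in the low case.

For the count, this mean is within $1/4$ of $\chi_{\rm SAT}(\varphi)$. For the ratio, the same holds after subtracting the output from $1$. Lemma 9, applied after reducing any NP language to SAT, gives $\mathrm{NP}\subseteq\mathrm{AWPP}$.

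### D.3 Item 1 Implies Item 4

With $p$ as in Appendix C, both counts lie in $[1,2^p]$, so $\rho\ge2^{-p}$. Lemma 10 can therefore remove a SAT oracle at an exponentially small cost in relative bias. It suffices to construct estimators that use such an oracle.

For $C_{\rm RF}$, sampling a term of (3) and evaluating it with the oracle gives an unbiased estimate $Y$.

For the ratio, write $C=C_{\rm Maz}(P)$. This function is in #P [2], so it has an unbiased estimator. Stockmeyer's theorem [18] states that a randomized algorithm with a SAT oracle approximates any #P function within relative error $1/4$, with failure probability at most $\eta$, in time polynomial in the input length and $\log(1/\eta)$. Multiply this approximation by $4/3$ and take the maximum with $1$. The result is a rational $D\ge1$ that lies in $[C,2C]$ with probability at least $1-\eta$.

Draw $Y$ and unbiased estimates $X_1,\dots,X_{s-1}$ of $C$, independently of one another and of $D$. Output
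$$\frac YD\sum_{j=0}^{s-1}\ \prod_{i=1}^{j}\Bigl(1-\frac{X_i}{D}\Bigr).$$
Conditional on $D$, the mean is
$$\rho(P)\Bigl(1-\bigl(1-C/D\bigr)^s\Bigr).$$
Its relative error is at most $2^{-s}$ when $D\in[C,2C]$, and at most $2^{ps}$ in every case. With $\eta=2^{-(p+1)s}$, the overall relative bias is at most $2^{1-s}$.

Take $s=\ell+2$, and apply Lemma 10 to both oracle estimators with additive error $2^{-\ell-p-1}$. This proves item 4. Finally, item 4 with $\ell=1$ implies items 2 and 3. ∎
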